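# A SHORT PROOF OF EXACT MAJORITY ROUNDING IN TOTAL VARIATION CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the total variation (TV) relaxation of semi-supervised multiclass clustering on undirected graphs with non-negative weights. Berger, Dittrich, and Matz proved that a minimizer of the relaxation rounds to a minimum cut whenever each of its rows has an entry above 1/2. We give a shorter proof by a single exchange: a multiple of the rounded solution is removed from the minimizer and replaced by the same multiple of a competitor. The triangle inequality then yields the theorem. The exchange also bounds the rounding error for feasible approximate minimizers that satisfy the same condition on the rows. A five-node example shows that the threshold 1/2 cannot be lowered.

## 1. INTRODUCTION

A common way to cluster a partially labelled graph is to look for a minimum cut that respects the labels. Allowing fractional cluster memberships turns this into a convex TV minimization problem, known in combinatorial optimization as the simplex relaxation of multiway cut [1]. Its solution must then be rounded. For two clusters, thresholding loses nothing, by the coarea formula [2, 3]. For more clusters, approximation guarantees are available [1, 4], as are exactness conditions in terms of a dual solution [5].

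Berger, Dittrich, and Matz [6, Theorem 1] found a condition that can be read directly from the minimizer: rounding is exact if every node gives more than half of its membership to one cluster. Theirs is the only earlier proof of this statement that we know. It shows that the TV stays constant as the minimizer is moved, in successive steps, to its rounded version.

The proof given here instead compares the rounded solution directly with an arbitrary competitor. It shares with [6] the observation that rounding respects the order of the entries. Its one identity is a single layer of the coarea formula, and we verify it directly. Lowering a superlevel set by a small constant is a familiar device for scalar TV problems (see, e.g., [7, Lemma A.2]), and combinations of integral and fractional labellings are used in the study of stable instances [8]. Our contribution is the exchange step. Under the majority condition, the layers removed from the different columns form a partition, so any competing partition can be inserted in their place.

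## 2. TV BASED CLUSTERING AND MINIMUM CUTS

### Problem formulation

We follow the notation of [6]. The graph has nodes $\mathcal V=\{1,\dots,N\}$ and weights $W_{ij}=W_{ji}\ge 0$, and $\mathcal L_1,\dots,\mathcal L_K\subset\mathcal V$ are disjoint sets of labelled nodes. The minimum cut problem over partitions of $\mathcal V$ reads

$$\min_{\mathcal V_1,\dots,\mathcal V_K}\ \sum_{k=1}^K\sum_{i\in\mathcal V_k}\sum_{j\notin\mathcal V_k}W_{ij}\qquad\text{s.t.}\quad \mathcal L_k\subset\mathcal V_k\ \text{ for all }k. \tag{1}$$

### TV relaxation

For $\mathbf X\in\mathbb R^{N\times K}$ with rows $\mathbf x_i$, put

$$\|\mathbf X\|_{\rm TV}=\sum_{i,j}\sum_k W_{ij}\,|X_{ik}-X_{jk}|.$$

This is a seminorm because the weights are non-negative. Let $\mathcal Q$ be the set of non-negative $N\times K$ matrices whose rows sum to one and whose $i$th row is the unit vector $\mathbf e_k$ whenever $i\in\mathcal L_k$. The relaxed problem is

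$$\min_{\mathbf X\in\mathcal Q}\ \|\mathbf X\|_{\rm TV}. \tag{2}$$

The binary matrices in $\mathcal Q$ are exactly the indicator matrices of the partitions allowed in (1). Column $k$ of such a matrix contributes $2\sum_{i\in\mathcal V_k}\sum_{j\notin\mathcal V_k}W_{ij}$ to the TV, so the TV is twice the objective in (1). Hence every binary minimizer of (2) describes a solution of (1).

**Theorem 1** (Berger, Dittrich, and Matz [6]). *Suppose that $\hat{\mathbf X}$ minimizes (2) and has an entry greater than $\frac12$ in every row. Then the sets*

$$\mathcal V_k=\{i:\hat X_{ik}>\hat X_{il}\text{ for all }l\ne k\},\qquad k=1,\dots,K,$$

*form a partition that solves (1).*

The proof is given in the Appendix.

### The exchange step

Let $\mathbf Y$ be the indicator matrix of the partition in Theorem 1. The proof in [6] expands the TV of $\hat{\mathbf X}\pm\varepsilon(\mathbf Y-\hat{\mathbf X})$ according to the signs of products of differences, and finds an admissible step size for each pair of entries. It uses feasibility in both directions to conclude that the slope vanishes, and then repeats the step until $\mathbf Y$ is reached.

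We use the minimality of $\hat{\mathbf X}$ once, against the matrix

$$\hat{\mathbf X}-\varepsilon\mathbf Y+\varepsilon\mathbf P,$$

where $\mathbf P\in\mathcal Q$ is any competitor and $\varepsilon>0$ is explicit. Removing $\varepsilon\mathbf Y$ saves exactly $\varepsilon\|\mathbf Y\|_{\rm TV}$, while inserting $\varepsilon\mathbf P$ costs at most $\varepsilon\|\mathbf P\|_{\rm TV}$. This dispenses with the two-sided expansion, the vanishing slope, and the iteration. No duality or integration over thresholds is needed in their place.

### Approximate minimizers

Iterative solvers generally stop before reaching a minimizer. Since minimality enters the exchange through only one inequality, the argument covers this case too.

**Proposition 2.** *Let $\mathbf X\in\mathcal Q$ have an entry of at least $\frac12+\gamma$ in every row, where $\gamma>0$, and let $\|\mathbf X\|_{\rm TV}$ exceed the minimum in (2) by at most $\eta$. Assigning each node according to its largest entry gives a feasible partition whose objective in (1) exceeds the minimum by at most $\eta/(4\gamma)$.*

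## 3. EXAMPLE

Theorem 1 becomes false if $\frac12$ is replaced by any smaller constant. Take $N=5$, $K=3$, $\mathcal L_k=\{k\}$, and the tree with unit-weight edges $\{1,4\}$, $\{2,4\}$, $\{4,5\}$, $\{5,3\}$. By the triangle inequality along the path $4,5,3$, every $\mathbf X\in\mathcal Q$ satisfies

$$\tfrac12\|\mathbf X\|_{\rm TV}\ \ge\ \sum_{k=1}^3\|\mathbf x_4-\mathbf e_k\|_1=\sum_{k=1}^3 2(1-X_{4k})=4.$$

For $0<\delta<\frac18$, choose

$$\mathbf x_4=\big(\tfrac12+\delta,\ \tfrac12-\delta,\ 0\big),\qquad \mathbf x_5=\big(\tfrac12-2\delta,\ \tfrac12-\delta,\ 3\delta\big).$$

The four edges have $\ell_1$-lengths $1-2\delta$, $1+2\delta$, $6\delta$, and $2-6\delta$. These sum to $4$, so the matrix minimizes (2). Each row has a unique largest entry, which is at least $\frac12-\delta$. Rounding sends node 4 to cluster 1 and node 5 to cluster 2, which cuts three edges. Sending both nodes to cluster 1 cuts only two.

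## 4. CONCLUSIONS

When every row of a TV minimizer has an entry above $\frac12$, one exchange and the triangle inequality show that rounding gives a minimum cut. Under the same condition on the rows, the argument bounds the rounding error for feasible approximate minimizers. The threshold is best possible already for three clusters on a tree.

## Appendix: Proof of Theorem 1

Call an entry of $\hat{\mathbf X}$ *large* if it exceeds $\frac12$. Since the rows are non-negative and sum to one, each has exactly one large entry, which is its strict maximum. The binary matrix $\mathbf Y$ marking the large entries is therefore the indicator matrix of $(\mathcal V_k)_{k=1}^K$. It agrees with $\hat{\mathbf X}$ on the labelled rows, so $\mathbf Y\in\mathcal Q$.

Let $\frac12+\varepsilon$ be the smallest large entry, and set $\mathbf R=\hat{\mathbf X}-\varepsilon\mathbf Y$. The large entries drop by $\varepsilon$ and stay at least $\frac12$, while the others do not move and are at most $\frac12$. Thus the distance between two entries shrinks by $\varepsilon$ if exactly one of them is large, and is otherwise unchanged:

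$$|R_{ik}-R_{jk}|=|\hat X_{ik}-\hat X_{jk}|-\varepsilon\,|Y_{ik}-Y_{jk}|. \tag{3}$$

For any $\mathbf P\in\mathcal Q$, the matrix $\mathbf R+\varepsilon\mathbf P$ is non-negative and has the same row sums and labelled rows as $\hat{\mathbf X}$, so it lies in $\mathcal Q$. Minimality, the triangle inequality, and (3) give, in this order,

$$\|\hat{\mathbf X}\|_{\rm TV}\le\|\mathbf R+\varepsilon\mathbf P\|_{\rm TV}\le\|\mathbf R\|_{\rm TV}+\varepsilon\|\mathbf P\|_{\rm TV}=\|\hat{\mathbf X}\|_{\rm TV}-\varepsilon\|\mathbf Y\|_{\rm TV}+\varepsilon\|\mathbf P\|_{\rm TV}. \tag{4}$$

Since $\varepsilon>0$, we get $\|\mathbf Y\|_{\rm TV}\le\|\mathbf P\|_{\rm TV}$. Hence $\mathbf Y$ is a binary minimizer of (2), and its partition solves (1). ∎

## Appendix: Proof of Proposition 2

Let $\mathbf Y\in\mathcal Q$ mark the large entries of $\mathbf X$, and set $\mathbf R=\mathbf X-2\gamma\mathbf Y$. The lowered entries stay at least $\frac12-\gamma\ge0$, and all other entries are at most $\frac12-\gamma$. So $\mathbf R$ is non-negative, and (3) holds for $\mathbf X$ with $\varepsilon=2\gamma$. Let $\mathbf P$ minimize (2). Then $\mathbf R+2\gamma\mathbf P\in\mathcal Q$, and as in (4),

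$$\|\mathbf X\|_{\rm TV}-\eta\le\|\mathbf R+2\gamma\mathbf P\|_{\rm TV}\le\|\mathbf X\|_{\rm TV}-2\gamma\|\mathbf Y\|_{\rm TV}+2\gamma\|\mathbf P\|_{\rm TV}.$$

Therefore $\frac12\|\mathbf Y\|_{\rm TV}\le\frac12\|\mathbf P\|_{\rm TV}+\eta/(4\gamma)$. The left side is the objective of the rounded partition in (1), and $\frac12\|\mathbf P\|_{\rm TV}$ is at most the minimum in (1). ∎
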